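# Christoffel Sampling Below the Logarithmic Threshold for Delocalized Residual Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-Christoffel sampling draws collocation points independently from a density determined by the operator-applied trial functions. Linghu and Wang showed that $3\varepsilon^{-2}r\ln(2r/\delta)$ points approximate the whitened residual Gram of rank $r$ to accuracy $\varepsilon$, with probability $1-\delta$. We keep their sampling law, weights and hypotheses and, up to an absolute constant, divide the sample size by $\ln(e/\gamma)$. Here $\gamma\in[r^{-1/2},1]$ is a third-moment index that measures how strongly a residual can localize. If $\gamma$ and $\delta$ are negative powers of $r$, then $(4+\eta)r/\varepsilon^2+O(r/\varepsilon)$ independent points suffice for every $\eta>0$ and all large $r$. The constant $4$ is optimal. At fixed accuracy, the new sample size has the optimal worst-case order at every level of $\gamma$. For scalar equations and $\delta=1/r$, independent sampling succeeds with $o(r\ln r)$ points if and only if $\gamma\to0$. The proof rests on a moment inequality for positive semidefinite matrices of bounded trace. It also gives the square-root rate in covariance estimation for bounded isotropic vectors with any marginal moment of order above two.

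## 1 Introduction

Random feature collocation replaces the residual norm of a linear PDE by a weighted sum over finitely many points. The interior least-squares system is well conditioned when this sum approximates the norm on the whole retained trial space. Independent sampling is the simplest way to choose the points, but its standard analysis asks for a logarithmic number of points per retained direction. This paper identifies the property of the residual space that is responsible for the logarithm.

Let $r$ be the retained rank, $K$ the residual-Christoffel function, and $\widehat G^\perp$ the whitened Gram of $N$ independent, inverse-density-weighted points. The main theorem of Linghu and Wang [1, Theorem 1] states that

$$
N\ge 3\varepsilon^{-2}r\ln(2r/\delta)
\quad\Longrightarrow\quad
\Pr\big[\|\widehat G^\perp-I_r\|\le\varepsilon\big]\ge1-\delta. \tag{1}
$$

This is the residual-space form of the Cohen–Migliorati bound [2], and it rests on matrix concentration [3, 4]. When the residuals have disjoint supports, a coupon-collector argument shows that the logarithm is necessary.

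One way around this obstruction is to give up independence. Spectral sparsification selects about $4r/\varepsilon^2$ points with adapted weights [5]. The Kadison–Singer theorem and its recent algorithmic versions allow prescribed weights [6, 7]. Bartel determined the worst-case order $\min\{r^2,r/\varepsilon^2\}$ for arbitrary weighted designs [8]. Small-ball estimates show that random signings achieve dimension-free bounds with a probability that may be exponentially small [9]. These results do not describe a typical independent sample.

For independent samples, the logarithm has been removed under regularity assumptions. These include log-concavity [10] and tail bounds for all orthogonal projections [11, 12]. Random paving of matrices with small entries is a related precedent [13]. The closest result is Tikhomirov's [14], which assumes that the one-dimensional marginals have bounded moments of some order $q>2$. For vectors of norm $O(\sqrt r)$, it gives error $O(\sqrt{r/N})$ when $q>4$, and error $O\big((r/N)^{1-2/q}\ln^4(N/r)\big)$ when $q\le4$.

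A further line of work exploits noncommutativity. Tropp [15] and Bandeira, Boedihardjo and van Handel [16] improved Gaussian matrix concentration by estimating crossing terms. The two-sided extensions to independent sums [17, 18] contain the norm of a summand multiplied by at least one logarithm of the dimension. For scalar Christoffel sampling that term is at least of order $(r/N)\ln r$, so these bounds do not reach $N=o(r\ln r)$.

Our analysis uses the single number

$$
\gamma=\sup_v\int_\Omega\frac{|Lv|^3}{\sqrt K}\,d\mu ,
$$

where $L$ is the differential operator and $v$ ranges over retained trial functions with $\|Lv\|_{L^2(\mu)}=1$. It is defined for every model covered by (1). The paper establishes three results.

1. The conclusion of (1) holds, for scalar equations and for systems, as soon as
$$
N\ge \frac{C\,r}{\varepsilon^2}\,\frac{\ln(2r/\delta)}{\ln(e/\gamma)}.
$$
A refined form has leading term $(4+\eta)r/\varepsilon^2$ (Theorem 2). Thus, for polynomially small $\gamma$ and small $\varepsilon$, independent sampling matches the leading constant of spectral sparsification.
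2. At fixed $\varepsilon$, this bound has the optimal worst-case order at every level of $\gamma$ (Proposition 1). A second lower bound, valid for individual scalar models, characterizes when $o(r\ln r)$ points suffice (Corollary 3).
3. The underlying moment inequality (Theorem 1) improves Tikhomirov's rate for bounded vectors to $\sqrt{r/N}$ throughout $2<q\le4$. It yields the same rate when the third moments grow as fast as $r^{1/2-c}$.

Section 2 sets up the model and the localization index. Section 3 proves the moment inequality, and Section 4 derives the conditioning results. Section 5 contains the lower bounds and an example, and Section 6 concludes. Appendix A proves the estimates for products of summands.

## 2 Problem formulation and residual localization

### 2.1 Sampled residual Gram

We use the setting of [1], with the features fixed. Let $\mu$ be a probability measure on $\Omega$. Let $\Psi(x)\in\mathbb R^{s\times M}$ collect the operator-applied features at $x$, with entries in $L^2(\mu)$. The model is called *scalar* if $s=1$.

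Put $G=\int\Psi^\top\Psi\,d\mu$, and let the whitening map $T_r\in\mathbb R^{M\times r}$ satisfy $T_r^\top GT_r=I_r$. Define

$$
\Phi(x)=\Psi(x)T_r,\qquad K(x)=\|\Phi(x)\|_F^2,\qquad d\pi=(K/r)\,d\mu .
$$

The points $x_1,\dots,x_N$ are drawn independently from $\pi$ and receive the weights $\omega_i=r/(NK(x_i))$. Then

$$
\widehat G^\perp=\sum_{i=1}^N\omega_i\Phi(x_i)^\top\Phi(x_i)=\frac1N\sum_{i=1}^NZ_i,
\qquad Z_i=\frac{r}{K(x_i)}\Phi(x_i)^\top\Phi(x_i).
$$

The matrices $Z_i$ are positive semidefinite (PSD), with $\mathbb EZ_i=I_r$ and $\operatorname{tr}Z_i=r$. Throughout, $\|\cdot\|$ is the spectral norm and $|\cdot|$ is the Euclidean norm.

### 2.2 Localization index

The proof works in a slightly more general setting. Let $Z,Z_1,\dots,Z_N$ be independent, identically distributed real PSD matrices of size $D\times D$ such that

$$
\|\mathbb EZ\|=1,\qquad \operatorname{tr}Z\le\rho\quad\text{almost surely}. \tag{2}
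$$

Define the *localization index* by

$$
\gamma=\rho^{-1/2}\max_{|u|=1}\mathbb E\,(u^\top Zu)^{3/2}. \tag{3}
$$

Jensen's inequality and the bound $u^\top Zu\le\rho$ give

$$
\rho^{-1/2}\le\gamma\le1 . \tag{4}
$$

For Christoffel sampling $D=\rho=r$, and (3) becomes

$$
\gamma=\max_{|u|=1}\int_{\{K>0\}}|\Phi u|^3K^{-1/2}\,d\mu .
$$

Every normalized residual satisfies $|\Phi u|\le\sqrt K$ pointwise. The index is the largest average of the ratio $|\Phi u|/\sqrt K$ under the probability measure $|\Phi u|^2d\mu$. It is small when no residual concentrates its energy near this pointwise envelope.

### 2.3 Centered sums and trace moments

Set

$$
y=\rho/N,\qquad X_i=Z_i/N,\qquad Y_i=X_i-\mathbb EX_i,\qquad S_n=\sum_{i=1}^nY_i .
$$

Since $0\preceq X_i\preceq yI$,

$$
\|Y_i\|\le y,\qquad \mathbb EY_i^2\preceq\mathbb EX_i^2\preceq (y/N)I . \tag{5}
$$

For a random matrix $B$, write $\tau(B)=D^{-1}\mathbb E\operatorname{tr}B$ and $\|B\|_p=\tau\big((B^*B)^{p/2}\big)^{1/p}$, with the usual meaning at $p=\infty$. These norms increase with $p$ and satisfy Hölder's inequality. By Jensen's inequality, any sum of at most $N$ independent copies of $Y_1$ has $p$-norm at most $\|S_N\|_p$.

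## 3 Moment estimates for the sampled Gram

We expand powers of $S_N$ into products of summands. Products in which two independent summands alternate are smaller by a factor $\gamma$. For moderate orders, this reduces the moments to a recursion of Catalan type. A shorter argument handles high orders.

### 3.1 Products of summands

Call independent copies $Y^{(1)},\dots,Y^{(m)}$ of $Y_1$ *letters*.

**Lemma 1 (Word estimates).** *Let $i_1,\dots,i_k\in\{1,\dots,m\}$ be a sequence in which each of $1,\dots,m$ occurs. Let $(B_1,\dots,B_k)$ be random matrices independent of the letters, and let $p_j\in[1,\infty]$ satisfy $\sum_j1/p_j\le1$. Put*

$$
\Theta=\tau\big(Y^{(i_1)}B_1\cdots Y^{(i_k)}B_k\big),\qquad \Pi=\prod_j\|B_j\|_{p_j}.
$$

*(a) If some letter occurs exactly once, then $\Theta=0$. In all cases $|\Theta|\le N^{-m}y^{k-m}\,\Pi$.*

*(b) Suppose that $m\ge3$, or that $m=2$ and the sequence contains a subsequence $i,i',i,i'$ with $i\ne i'$. Then*

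$$
|\Theta|\le \gamma\,N^{-2}y^{-2}(2y)^k\,\Pi .
$$

Appendix A contains the proof. Part (a) is a standard estimate in the style of Buchholz [19]. Isolating one crossing and using complex interpolation are ideas from [15, 16]. The additional point in (b) is that, for summands of bounded trace, a crossing is controlled by one-dimensional marginals, however long the word is.

For the rest of this section, fix an even integer $p$ and put

$$
\lambda=\|S_N\|_p,\qquad H=\exp(4py/\lambda).
$$

We assume $\lambda>0$, since otherwise there is nothing to prove.

### 3.2 Moments of moderate order

The next proof uses an approximate form of the operator-valued free moment recursion [20]. It keeps repetitions of a summand of every order, so no Gaussian approximation is needed.

**Lemma 2 (Noncrossing recursion).** *For every even $p\ge2$,*

$$
\lambda\le2\sqrt y+2y+p^2\sqrt{11\gamma Hy}.
$$

*Proof.* We may assume $\lambda>\max\{\sqrt y,2y\}$. Put $\alpha_0=1$ and

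$$
\alpha_a=\lambda^{-a}\max_{1\le n\le N}\|\mathbb ES_n^a\|_{p/a},\qquad 1\le a\le p .
$$

Then $\alpha_1=0$ and $\alpha_p=1$.

*Step 1: expansion.* Fix $2\le a\le p$, $n\le N$, and a deterministic matrix $W$ with $\|W\|_{p/(p-a)}\le1$. Write $Y=Y_n$ and $S=S_{n-1}$. Exchangeability gives $\mathbb ES_n^a=n\,\mathbb E[Y(S+Y)^{a-1}]$, so

$$
\tau(S_n^aW)=n\sum_{j=2}^a\ \sum_{b_1+\dots+b_j=a-j}\tau\big(YS^{b_1}\cdots YS^{b_j}W\big). \tag{6}
$$

Here the $b_t$ are nonnegative integers. The term $j=1$ vanishes because $\mathbb EY=0$.

*Step 2: decoupling.* Fix one term of (6). Introduce further independent copies $Y_{t,l}$ of $Y_1$, for $1\le t\le j$ and $1\le l<n$. For $0\le l\le n-1$, set

$$
S_{t,l}=\sum_{i\le l}Y_i+\sum_{l<i<n}Y_{t,i},\qquad
F_l=\tau\big(YS_{1,l}^{b_1}\cdots YS_{j,l}^{b_j}W\big).
$$

Then $F_{n-1}$ is the given term. In $F_0$ the $j$ sums are independent, so

$$
F_0=\tau\big(Y(\mathbb ES^{b_1})\cdots Y(\mathbb ES^{b_j})W\big).
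$$

Lemma 1(a) with $m=1$ gives

$$
n|F_0|\le y^{j-1}\lambda^{a-j}\alpha_{b_1}\cdots\alpha_{b_j}. \tag{7}
$$

To compare $F_l$ with $F_{l-1}$, write $S_{t,l}=R_t+Y_l$ and $S_{t,l-1}=R_t+Y_{t,l}$. The matrices $R_t$ are jointly independent of $Y,Y_l,Y_{1,l},\dots,Y_{j,l}$, and $\|R_t\|_p\le\lambda$. Expand all the powers. Pair the terms of $F_l$ and $F_{l-1}$ in which the $l$-th summand occupies the same positions.

If those positions lie in at most one of the $j$ powers, the paired terms are equal. Otherwise, the term of $F_l$ contains the subsequence $Y,Y_l,Y,Y_l$, and the term of $F_{l-1}$ has at least three distinct letters. Lemma 1(b) applies to both. If they contain $k$ occurrences of letters, then $k\ge4$, and each is bounded by $\gamma N^{-2}y^{-2}(2y)^k\lambda^{a-k}$.

*Step 3: total error.* For fixed $l$, a choice of $j$, of the $b_t$, and of the positions is a string of length $a-1$ over three symbols. The symbols stand for $Y$, the $l$-th summand, and the remainder. There are $\binom{a-1}{k-1}2^{k-1}$ strings that give $k$ occurrences of letters. Summing over $l$ and including the prefactor $n$, the total decoupling error in (6) is at most $\lambda^a\xi_a$, where

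$$
\xi_a=\gamma\sum_{k\ge4}\binom{a-1}{k-1}\frac{4^ky^{k-2}}{\lambda^k}
\le\frac{256}{6}\,\gamma\,(a-1)^3\frac{y^2}{\lambda^4}H .
$$

The inequality uses $\binom{a-1}{k-1}\le (a-1)^3p^{k-4}/(6\,(k-4)!)$. Hence

$$
\xi:=\sum_{a=2}^p\xi_a\le 11\gamma p^4Hy^2/\lambda^4 . \tag{8}
$$

Combining this error bound with (6) and (7), and taking the supremum over $W$ and $n$, we obtain

$$
\alpha_a\le \xi_a+\sum_{j=2}^a\frac{y^{j-1}}{\lambda^j}\sum_{b_1+\dots+b_j=a-j}\alpha_{b_1}\cdots\alpha_{b_j}. \tag{9}
$$

*Step 4: solving the recursion.* Let $g_a=\alpha_0+\dots+\alpha_a$. Summing (9) gives

$$
g_a\le1+\xi+\sum_{j\ge2}y^{j-1}(g_{a-1}/\lambda)^j .
$$

When $g_{a-1}\le2$, the series is at most $4y/(\lambda(\lambda-2y))$. If this quantity plus $\xi$ were less than one, induction from $g_1=1$ would give $g_p<2$. That contradicts $g_p\ge\alpha_0+\alpha_p=2$. Therefore

$$
1\le\xi+\frac{4y}{\lambda(\lambda-2y)} .
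$$

By (8) and $\lambda^2\ge y$, it follows that

$$
(\lambda-2y)^2\le4y+\xi\lambda^2\le4y+11\gamma p^4Hy.
$$

Taking square roots completes the proof. ∎

### 3.3 Moments of high order

Lemma 2 is useful only when $p$ is below a power of $1/\gamma$. For larger $p$, we adapt the scheme of Tropp's second-order Khintchine inequality [15] to non-Gaussian summands.

**Lemma 3 (Second-order estimate).** *If $y\le1$ and $p\ge6$ is even, then*

$$
\lambda^2\le4Hy+y\sqrt{(5p+48\gamma p^2)H}.
$$

*Proof.* Write $Y=Y_N$, $S=S_{N-1}$ and $q=p-2$. Since $\tau(YS^{p-1})=0$, exchangeability and telescoping give

$$
\lambda^p=N\tau\big(Y(S_N^{p-1}-S^{p-1})\big)=\sum_{a=0}^qQ_a,
\qquad Q_a=N\tau\big(YS_N^aYS^{q-a}\big).
$$

Let $(\sigma_i,u_i)$ and $(\nu_j,w_j)$ be orthonormal eigenpairs of $S_N$ and $S$. Then

$$
\operatorname{tr}(YS_N^aYS^{q-a})=\sum_{i,j}(u_i^\top Yw_j)^2\sigma_i^a\nu_j^{q-a}.
$$

For real $\sigma$ and $\nu$,

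$$
\sum_{a=0}^q\sigma^a\nu^{q-a}\le2(\sigma^q+\nu^q)+p\,(\sigma^2\nu^{q-2}+\sigma^{q-2}\nu^2).
$$

Indeed, the terms $a=1$ and $a=q-1$ together are at most $\sigma^q+\nu^q$, and each term with $2\le a\le q-2$ is at most the last bracket. Thus

$$
\lambda^p\le2(Q_0+Q_q)+p\,(Q_2+Q_{q-2}). \tag{10}
$$

Expanding $S_N=S+Y$ and applying Lemma 1(a), we find

$$
Q_0,\,Q_q\le y(\lambda+y)^q\le Hy\lambda^{p-2}.
$$

For $t\in\{0,1\}$, put $U_t=N\tau\big(YS^2Y(S+tY)^{p-4}\big)$. Cyclicity of the trace gives $Q_{q-2}=U_1$. Since $S_N^2\preceq2S^2+2Y^2$ and $YS^{p-4}Y\succeq0$, Lemma 1(a) also gives

$$
Q_2\le2U_0+2N\tau(Y^4S^{p-4})\le2U_0+2y^3\lambda^{p-4}.
$$

It remains to bound $U_t$, which vanishes if $N=1$. For $N\ge2$, let $Y'=Y_{N-1}$ and $R=S_{N-2}$. By exchangeability,

$$
U_t=N(N-1)\,\tau\big(YY'(R+Y')Y(R+Y'+tY)^{p-4}\big).
$$

Expand this product. If $Y'$ does not occur in the last factor, the term vanishes unless it begins with $YY'Y'Y$. By Lemma 1(a), these terms contribute at most $y^2(\lambda+y)^{p-4}$. Every other term contains the subsequence $Y,Y',Y,Y'$. By Lemma 1(b), those terms contribute at most

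$$
\gamma y^{-2}(2y)^3(\lambda+2y)\cdot p\,(2y)(\lambda+4y)^{p-5}\le16\gamma p\,y^2(\lambda+4y)^{p-4}.
$$

Hence $U_t\le(1+16\gamma p)Hy^2\lambda^{p-4}$. Substituting in (10) and using $y\le1\le H$ yields

$$
\lambda^4\le4Hy\lambda^2+(5p+48\gamma p^2)Hy^2 .
$$

Solving this quadratic inequality in $\lambda^2$ proves the lemma. ∎

### 3.4 The moment inequality

**Theorem 1 (Moments under a trace bound).** *Assume (2), let $N\ge\rho$, and put $y=\rho/N$. For every even $p\ge6$,*

$$
\Big\|\frac1N\sum_{i=1}^NZ_i-\mathbb EZ\Big\|_p\le\Lambda_p:=
2\sqrt y+2y+4\gamma^{1/16}\sqrt{py}+\frac{128\,p\,y}{\ln(e/\gamma)} . \tag{11}
$$

*Consequently, for every $\delta\in(0,1)$,*

$$
\Pr\Big[\Big\|\frac1N\sum_{i=1}^NZ_i-\mathbb EZ\Big\|>(D/\delta)^{1/p}\Lambda_p\Big]\le\delta . \tag{12}
$$

*Proof.* We may assume $\lambda>128\,py/\ln(e/\gamma)$. Then

$$
H\le(e/\gamma)^{1/32}\le1.04\,\gamma^{-1/32}.
$$

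Suppose first that $p\le\gamma^{-9/32}$. Then $p^{3/2}\sqrt{11\gamma H}\le4\gamma^{-27/64+31/64}=4\gamma^{1/16}$, and Lemma 2 gives (11).

Suppose next that $p>\gamma^{-9/32}$. Then both $H/p$ and $\gamma H$ are at most $1.04\,\gamma^{1/4}$. Lemma 3 gives

$$
\frac{\lambda^2}{py}\le4.16\,\gamma^{1/4}+\sqrt{53\cdot1.04\,\gamma^{1/4}}\le16\,\gamma^{1/8},
$$

so (11) holds again.

Finally, $\mathbb E\|S_N\|^p\le D\lambda^p$, and Markov's inequality gives (12). ∎

## 4 Conditioning theory

### 4.1 Gram concentration and interior conditioning

**Theorem 2 (Localization-dependent Gram concentration).** *There is an absolute constant $C$ with the following property. In the setting of Section 2.1, let $\varepsilon,\delta\in(0,1)$ and $\eta\in(0,1]$. If*

$$
N\ge(4+\eta)\frac r{\varepsilon^2}
+\frac C{\eta^3}\,r\ln\frac{2r}\delta\left(\frac{\gamma^{1/8}}{\varepsilon^2}+\frac1{\varepsilon\ln(e/\gamma)}\right), \tag{13}
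$$

*then $\|\widehat G^\perp-I_r\|\le\varepsilon$ with probability at least $1-\delta$. In particular, for another absolute constant $C'$, it suffices that*

$$
N\ge\frac{C'r}{\varepsilon^2}\,\frac{\ln(2r/\delta)}{\ln(e/\gamma)} . \tag{14}
$$

*Proof.* Apply Theorem 1 with $D=\rho=r$, noting that (13) implies $N\ge r$. Put $\ell=\ln(2r/\delta)$. Let $p$ be the least even integer with $p\ge20\ell/\eta$. Then $6\le p\le23\ell/\eta$ and $(r/\delta)^{1/p}\le e^{\eta/20}$. By (4),

$$
\ln(e/\gamma)\le1+\tfrac12\ln r\le\tfrac32\ell, \tag{15}
$$

so the term $2y$ in (11) can be absorbed into the last term. Thus, with probability at least $1-\delta$,

$$
\|\widehat G^\perp-I_r\|\le2e^{\eta/20}\sqrt y
+C_0\gamma^{1/16}\sqrt{\frac{\ell y}\eta}+\frac{C_0\,\ell y}{\eta\ln(e/\gamma)},
$$

where $C_0$ is absolute.

Since $N\ge(4+\eta)r/\varepsilon^2$ and $\ln(1+\eta/4)\ge\eta/5$, the first term is at most $e^{-\eta/20}\varepsilon\le(1-\eta/40)\varepsilon$. For sufficiently large $C$, condition (13) makes each of the other two terms at most $\eta\varepsilon/80$. This proves the first assertion.

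For the second assertion, take $\eta=1$. Then use (15) and the bound $\gamma^{1/8}\ln(e/\gamma)\le8$ to see that (14) implies (13). ∎

**Corollary 1 (Conditioning with linearly many points).** *Fix $c,A>0$ and $\eta\in(0,1]$. There are $r_0$ and $C_1$, depending only on $(c,A,\eta)$, such that the following holds. Suppose that $r\ge r_0$, $\gamma\le r^{-c}$, and*

$$
N\ge(4+\eta)\frac r{\varepsilon^2}+C_1\frac r\varepsilon .
$$

*Let $A^\perp$ be obtained by stacking the blocks $\sqrt{\omega_i}\,\Phi(x_i)$. Then, with probability at least $1-r^{-A}$,*

$$
\|\widehat G^\perp-I_r\|\le\varepsilon,\qquad
\kappa_2(A^\perp)\le\sqrt{\frac{1+\varepsilon}{1-\varepsilon}},
$$

*where $\kappa_2$ is the spectral condition number.*

*Proof.* Use Theorem 2 with $\eta/2$ and $\delta=r^{-A}$. The ratio $\ln(2r/\delta)/\ln(e/\gamma)$ is bounded, and $\gamma^{1/8}\ln(2r/\delta)\to0$ as $r\to\infty$. The bound on $\kappa_2$ follows from $(A^\perp)^\top A^\perp=\widehat G^\perp$. ∎

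**Remark 1 (Scope of the improvement).** Theorem 2 has the same hypotheses and conclusion as (1), and the sampler does not need to know $\gamma$. The bound (14) never exceeds (1) by more than an absolute factor, and it is of smaller order whenever $\gamma\to0$. The absolute constants are not optimized. When $\gamma$ is of order one, (1) remains numerically better. Section 5 shows that in this case, for scalar models and $\delta\le1/r$, its logarithm is unavoidable.

### 4.2 Vectors with low-order moments

**Corollary 2 (Square-root rate for every moment above two).** *Let $\zeta\in\mathbb R^D$, $D\ge2$, satisfy $\mathbb E\zeta\zeta^\top=I$ and $|\zeta|^2\le\rho$ almost surely. Suppose that $\mathbb E|\langle\zeta,u\rangle|^q\le B$ for some $q>2$ and all unit vectors $u$. For $N\ge\rho$ independent copies, with probability at least $1-1/D$,*

$$
\Big\|\frac1N\sum_{i=1}^N\zeta_i\zeta_i^\top-I\Big\|\le C(q,B)\sqrt{\rho/N}.
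$$

*Proof.* By Jensen's inequality we may assume $q\le3$. Take $Z=\zeta\zeta^\top$, and note that $\rho\ge D$. Since $|\langle\zeta,u\rangle|\le\sqrt\rho$,

$$
\gamma\le B\rho^{1-q/2}\le BD^{1-q/2}.
$$

Choose an even $p\ge6$ of order $\ln D$. Then $\gamma^{1/8}p$ and $p/\ln(e/\gamma)$ are bounded in terms of $q$ and $B$. Apply (12) with $\delta=1/D$, and use $y\le\sqrt y$. ∎

## 5 Lower bounds and an example

This section concerns scalar models. Write $m=N/r$. The event $\|\widehat G^\perp-I_r\|\le\varepsilon<1$ forces $\widehat G^\perp$ to have rank $r$, so it requires $m\ge1$. We also use the elementary bound

$$
\Pr[\operatorname{Bin}(N,\vartheta)\ge k]\ge\binom Nk\vartheta^k(1-\vartheta)^N\ge\Big(\frac{N\vartheta}k\Big)^ke^{-2N\vartheta}, \tag{16}
$$

valid for $1\le k\le N$ and $\vartheta\le\frac12$.

### 5.1 Optimality at each level of localization

**Proposition 1 (Worst case at a prescribed index).** *Let $r\ge3$ and $r^{-1/2}\le\theta\le1$. There is a scalar model with $\theta\le\gamma\le3\theta$ and the following property. If $\varepsilon<1$, $\delta\le\frac12$, and $\Pr[\|\widehat G^\perp-I_r\|\le\varepsilon]\ge1-\delta$, then*

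$$
N\ge\frac{r\ln(r/(2\delta))}{6\ln(e/\theta)} .
$$

*Proof.* Take $L$ to be the identity. Choose the features so that, under $\mu$, the vector $\Phi^\top$ equals $\sqrt r\,e_j$ with probability $\theta/r$ for each $j$. With the remaining probability, let it be uniform on the sphere of radius $\sqrt r$. Then $K\equiv r$ and $\pi=\mu$.

The marginals of the spherical part have second moment one and fourth moment at most $3$. Their third absolute moment is therefore at most $\sqrt3$, which gives $\theta\le\gamma\le\theta+\sqrt{3/r}\le3\theta$.

Let $n_j$ count the samples equal to $\sqrt r\,e_j$, and put $k=\lceil2m\rceil\le3m\le N$. If $n_j\ge k$, then $\widehat G^\perp_{jj}\ge2$ and the approximation fails. By (16),

$$
\Pr[n_j\ge k]\ge(\theta/3)^{3m}e^{-2m}\ge(\theta/e)^{6m}.
$$

Multinomial counts satisfy $\Pr[n_j<k\text{ for all }j]\le\prod_j\Pr[n_j<k]$ by Mallows' inequality [21]. Hence

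$$
1-\delta\le\exp\big(-r(\theta/e)^{6m}\big).
$$

For $\delta\le\frac12$ this implies $r(\theta/e)^{6m}\le2\delta$, which is the claim. ∎

For fixed $\varepsilon$, this matches (14) up to a constant, uniformly in $r$, $\gamma$ and $\delta\le\frac12$.

**Remark 2 (The leading constant).** Let $\Phi^\top$ be uniform on the sphere of radius $\sqrt r$, so that $\gamma\le\sqrt{3/r}$. If $r\to\infty$ and $r/N\to y\in(0,1]$, the Marchenko–Pastur law [22] gives $\lambda_{\max}(\widehat G^\perp)\ge(1+\sqrt y)^2-o(1)$ in probability. Success therefore requires $2\sqrt y\le\varepsilon$. The constant $4$ in Corollary 1 cannot be lowered.

### 5.2 Necessity of delocalization

**Proposition 2 (Lower bound for an individual model).** *Consider any scalar model with $r\ge9/\gamma^2$. If $\varepsilon,\delta\in(0,1)$ and $\Pr[\|\widehat G^\perp-I_r\|\le\varepsilon]\ge1-\delta$, then*

$$
N\ge\frac{\gamma^2\,r\ln(1/\delta)}{28\ln(e/\gamma)} .
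$$

*Proof.* Let $u$ attain the maximum in (3), and put $V=u^\top Zu$. Then $0\le V\le r$, $\mathbb EV=1$, and $\mathbb EV^{3/2}=\gamma\sqrt r$. The event $V<\gamma^2r/4$ contributes at most $\gamma\sqrt r/2$ to the last expectation. Thus

$$
\Pr[V\ge\gamma^2r/4]\ge\gamma/(2r).
$$

Put $k=\lceil8m/\gamma^2\rceil\le9m/\gamma^2\le N$. If at least $k$ samples satisfy $V\ge\gamma^2r/4$, then $u^\top\widehat G^\perp u\ge2$. By (16),

$$
\delta\ge(\gamma^3/18)^{9m/\gamma^2}e^{-m}\ge\exp\big(-28\,m\,\gamma^{-2}\ln(e/\gamma)\big).
$$

Taking logarithms proves the proposition. ∎

**Corollary 3 (When the logarithm is needed).** *Fix $\varepsilon\in(0,1)$ and consider any sequence of scalar models with $r\to\infty$. Let $N_*$ be the least $N$ for which $\Pr[\|\widehat G^\perp-I_r\|\le\varepsilon]\ge1-1/r$. Then $N_*=o(r\ln r)$ if and only if $\gamma\to0$.*

*Proof.* If $\gamma\to0$, use (14). Otherwise $\gamma$ is bounded below along a subsequence, and Proposition 2 applies to all sufficiently large $r$ in that subsequence. ∎

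### 5.3 A tensor-product residual space

Let $L=I-\Delta$ on the $d$-dimensional torus with normalized Lebesgue measure. Take as features all products of one function from $\{1,\cos x_i,\sin x_i\}$ for each coordinate, and retain the full rank $r=3^d$. The operator maps this space onto itself, and $K\equiv r$.

In one variable, a normalized element has the form $f=a+b\sqrt2\cos(x+\phi)$ with $a^2+b^2=1$. It satisfies

$$
\int f^4\,d\mu=1+4a^2b^2+\tfrac12b^4\le\tfrac52 .
$$

Applying this bound one coordinate at a time, together with Minkowski's integral inequality, gives $\|f\|_{L^4}^4\le(5/2)^d\|f\|_{L^2}^4$ on the product space. By Cauchy–Schwarz,

$$
\gamma\le r^{-1/2}(5/2)^{d/2}=(5/6)^{d/2}\le r^{-0.08}.
$$

For $\delta=1/r$, Theorem 2 therefore requires $O(r/\varepsilon^2)$ uniform random points, while (1) requires order $d\,r/\varepsilon^2$. The bounded-moment result [14] does not give this conclusion. For every $q>2$, products of a fixed nonconstant function have an $L^q$-to-$L^2$ ratio that grows exponentially in $d$.

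## 6 Conclusion and outlook

The logarithmic oversampling in independent Christoffel sampling is caused by residuals that concentrate near the Christoffel envelope. A single third-moment index measures this effect. It replaces $\ln(2r/\delta)$ by $\ln(2r/\delta)/\ln(e/\gamma)$, which is the optimal worst-case order at fixed accuracy. When the index is polynomially small, independent sampling has linear sample complexity and the optimal leading constant.

Two questions remain open here. The exponent $1/8$ in (13) comes from joining two moment estimates, and we do not claim that it is optimal. The upper bound (14) and the bound of Proposition 2 also differ by a factor of order $\gamma^{-2}$ when $\varepsilon$ is fixed and $\delta\le1/r$. Determining the sample complexity of each individual model up to constants may require finer information about the marginals.

## Appendix A. Proof of the word estimates

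*Proof of Lemma 1.* If a letter occurs once, independence and centering give $\Theta=0$. Assume from now on that every letter occurs at least twice.

*Reduction to operator norms.* For deterministic complex matrices, consider the multilinear form

$$
\mathcal F(B_1,\dots,B_k)=\mathbb E\operatorname{tr}\big(Y^{(i_1)}B_1\cdots Y^{(i_k)}B_k\big).
$$

We use Calderón's multilinear interpolation theorem [23] for Schatten classes $\mathcal S_p$. It states that the logarithm of the norm of a multilinear form on $\mathcal S_{p_1}\times\dots\times\mathcal S_{p_k}$ is convex in $(1/p_1,\dots,1/p_k)\in[0,1]^k$. A bound at the vertices of the simplex $\sum_j1/p_j=1$ therefore holds on the whole simplex.

Dividing by $D$ converts such a bound to normalized norms. Conditioning on the $B_j$ and applying Hölder's inequality extends it to random matrices. Monotonicity of the norms covers the case $\sum_j1/p_j<1$.

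At a vertex, one argument is measured in trace norm and the others in operator norm. Rotate the trace so that this argument comes last. The hypotheses of the lemma are invariant under rotation. It thus suffices to prove the stated bounds, without the factor $\Pi$, for $\|\mathbb EP\|$, where

$$
P=Y^{(i_1)}B_1\cdots B_{k-1}Y^{(i_k)}
$$

and the $B_j$ are deterministic contractions.

*Part (a).* Apply $P$ to a unit vector from right to left. Integrate out each letter immediately after its leftmost occurrence, which is allowed because the remaining factors do not depend on it. We track the $L^2$ norm of the resulting random vector $f$.

At the rightmost occurrence of a letter $Y$, the vector $f$ is independent of $Y$. By (5), the norm is multiplied by at most $\sqrt{y/N}$. Each intermediate occurrence multiplies it by at most $y$. At the leftmost occurrence, let $\mathbb E_Y$ denote expectation over $Y$ alone. For every unit vector $w$,

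$$
|\langle w,\mathbb E_Y[Yf]\rangle|\le(\mathbb E|Yw|^2)^{1/2}(\mathbb E_Y|f|^2)^{1/2},
$$

so this step multiplies the norm by at most $\sqrt{y/N}$. Altogether,

$$
\|\mathbb EP\|\le(y/N)^my^{k-2m}=N^{-m}y^{k-m}.
$$

*Part (b) for $m\ge3$.* The bound in (a) equals $N^{-2}y^{k-2}\rho^{-(m-2)}$, and $\rho^{-(m-2)}\le\gamma$ by (4).

*Part (b) for $m=2$.* Write $Y^{(i)}=X^{(i)}-\mathbb EX^{(i)}$ and $V_i=X^{(i)}+\mathbb EX^{(i)}$. Since $-V_i\preceq Y^{(i)}\preceq V_i$, there is a contraction $C_i$ with $Y^{(i)}=V_i^{1/2}C_iV_i^{1/2}$. Moreover,

$$
\operatorname{tr}V_i\le2y,\qquad \mathbb EV_i\preceq(2/N)I .
$$

By (3) and the inequalities of Minkowski and Jensen, every real unit vector $u$ satisfies

$$
\mathbb E(u^\top V_iu)^{3/2}\le2^{3/2}\gamma\sqrt y/N .
$$

Let $\Gamma$ be a Hermitian PSD matrix. Its real part is PSD and has the same trace, and $\operatorname{tr}(V_i\Gamma)=\operatorname{tr}(V_i\operatorname{Re}\Gamma)$. Diagonalizing $\operatorname{Re}\Gamma$ and using convexity gives

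$$
\mathbb E\big(\operatorname{tr}V_i\Gamma\big)^{3/2}\le(2\operatorname{tr}\Gamma)^{3/2}\,\gamma\sqrt y/N . \tag{17}
$$

Put $J_j=\|V_{i_j}^{1/2}B_jV_{i_{j+1}}^{1/2}\|$, so that $J_j\le2y$. For complex unit vectors $u$ and $w$,

$$
|w^*Pu|\le\tfrac12\big(w^*V_{i_1}w+u^*V_{i_k}u\big)\prod_{j=1}^{k-1}J_j . \tag{18}
$$

The alternating subsequence provides three indices $j_1,j_2,j_3$ at which $i_j\ne i_{j+1}$. At each of them,

$$
J_j^2\le\operatorname{tr}\big(V_{i_{j+1}}B_j^*V_{i_j}B_j\big)=\operatorname{tr}\big(V_{i_j}B_jV_{i_{j+1}}B_j^*\big).
$$

Condition on either letter and apply (17) to the other, with $\operatorname{tr}\Gamma\le2y$. This gives $\mathbb E[J_j^3\mid Y^{(i)}]\le8\gamma y^2/N$ for both $i=1$ and $i=2$. By Hölder's inequality,

$$
\mathbb E\big[J_{j_1}J_{j_2}J_{j_3}\mid Y^{(i)}\big]\le8\gamma y^2/N,\qquad i=1,2 .
$$

Bound the other $k-4$ factors in (18) by $2y$. For each of the two quadratic forms in (18), condition on the letter that it contains. We obtain

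$$
\mathbb E|w^*Pu|\le\frac2N\cdot\frac{8\gamma y^2}N\,(2y)^{k-4}=\gamma N^{-2}y^{-2}(2y)^k .
$$

Taking the supremum over $u$ and $w$ completes the proof. ∎
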